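# Analytic Convex Programming via a Quadratic Penalty Function

Claude

*Autonomous unpublished manuscript*

*Abstract:* Pınar showed that the whole optimal set of a linear program can be read off from the quadratic penalty function at one sufficiently small parameter value. We extend this to every solvable convex program whose objective and finitely many constraint functions are real analytic on $\mathbb R^n$. No constraint qualification, Lagrange multiplier, second-order condition or boundedness is assumed. The single extrapolation step of the linear case becomes an absolutely convergent series, and the corresponding dual series converges exactly when multipliers exist. For polynomial data we determine the worst-case exponent with which the minimizers approach the optimal set. For linearly constrained convex quadratic programs one step is again enough.

*Key Words:* Quadratic Penalty Functions. Convex Programming. Characterization. Extrapolation. Error Bounds.

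## 1 Introduction

Our subject is the convex program

$$\begin{array}{lll}[\mathbf C]&\text{minimize}&f(x)\\&\text{subject to}&Ax=b\\&&g_i(x)\le0,\quad i=1,\dots,p,\end{array}$$

where $A$ is $m\times n$ and $f,g_1,\dots,g_p:\mathbb R^n\to\mathbb R$ are convex. The optimal set $X$ is always assumed to be non-empty, and $f^*$ denotes the optimal value. With $r(x)=Ax-b$ and $s_+=\max\{s,0\}$, the quadratic penalty function is

$$F(x,t)=tf(x)+\tfrac12\|r(x)\|^2+\tfrac12\sum_{i=1}^p g_i(x)_+^2,\qquad t>0. \tag{1}$$

Let $M_t$ be its set of minimizers. All points of $M_t$ violate the same inequalities (Lemma 2), and we write $\theta(M_t)$ for the set of their indices. For an index set $S$ put

$$\mathcal N_S=\{h\mid Ah=0,\ \text{and } f \text{ and all } g_i,\ i\in S,\text{ are constant on every line with direction }h\},$$

$$\mathcal D_S=\{x\mid g_j(x)\le0\text{ for all }j\notin S\}.$$

For a linear program, $f(x)=c^Tx$ and $g_i(x)=-x_i$, Pınar [18, Theorem 4] proved that

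$$X=(x_t+td+\mathcal N_\theta)\cap\mathcal D_\theta \tag{2}$$

for all small $t$. Here $x_t\in M_t$, $\theta=\theta(M_t)$, and $d$ solves $(A^TA+\Theta)d=c$, with $\Theta$ the diagonal 0–1 matrix of $\theta$. He also showed that the constraint violations divided by $t$ solve the dual. The proof rests on piecewise linear paths and on linear programming duality. Neither is available for $[\mathbf C]$: in the problem $\min\{x\mid x^2\le0\}$ the minimizer is $x_t=-(t/2)^{1/3}$, and no multiplier exists.

Our first aim is to show that the characterization nevertheless survives. If $f$ and the $g_i$ are real analytic, then for every sufficiently small $t$

$$X=\Big(x_t+\sum_{k\ge1}t^kd_k+\mathcal N_\theta\Big)\cap\mathcal D_\theta, \tag{3}$$

where the $d_k$ are, up to sign, the Taylor coefficients of the path at that one value of $t$ (Theorem 2). The analogous dual series converges if and only if multipliers exist. This covers convex polynomial programs and geometric programs in convex form. For linear programs $d_k=0$ for $k\ge2$, and we recover (2). Along the way we prove that the violated constraints determine $X$ whenever the data are faithfully convex, and that this class of functions cannot be enlarged (Theorem 1 and Example 1).

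Our second aim is quantitative. For polynomials of degree at most $\delta$, the sets $M_t$ converge to $X$, on bounded sets, at the rate $t^{1/(2\delta^n-1)}$. For even $\delta$ this exponent is best possible (Theorem 3 and Example 5). For integer coefficients we bound the value of $t$ at which $\theta(M_t)$ settles (Theorem 4). We then give a derivative-free extrapolation method based on exact minimizers (Theorem 5), and a one-step formula for convex quadratic programs (Theorem 6).

Exactness at a positive parameter value goes back to [16] for linear programs. The precise threshold for polytopes is found in [13], and its average behavior is studied in [10]. Conditions for exact regularization of convex programs are given in [11], but in nonlinear problems the multiplier estimate from (1) is in general exact for no $t>0$. The descriptions of $X$ in [14, 15] start from a known optimal solution. The identification method of [7] needs multipliers. The classical extrapolation theory of [8] needs independent constraint gradients, strict complementarity and a second-order condition. We know of no earlier version of (3) free of such hypotheses.

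Several of our tools are borrowed. Faithful convexity is due to Rockafellar [20]. It is used for optimality conditions without constraint qualifications in [3] and, in a closely related form, for stability of optimal sets in [1]; Lemmas 1 and 3 are arguments of that type. Fractional power series are used to compute singular endpoints of homotopy paths in [17], where the denominator of the exponents has to be determined. Formula (3) does not require it. The weights in section 4 are those of Chebyshev acceleration [12].

## 2 Penalty Pathways to the Optimal Set

A convex function on $\mathbb R^n$ is *faithfully convex* if, whenever it is affine on a segment of positive length, it is affine on the whole line through that segment. Real analytic convex functions and strictly convex functions have this property. From now on $f$ and the $g_i$ are assumed faithfully convex, except in Examples 1 and 2.

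*Lemma 1: If a faithfully convex function $h$ is constant on the segment $[x',x'+v]$, then $h(x+sv)=h(x)$ for all $x$ and all real $s$.*

*Proof:* The function is constant on the line through the segment. Hence, for $0<\mu<1$,

$$h((1-\mu)x+\mu x'+sv)\le(1-\mu)h(x)+\mu h(x'+(s/\mu)v)=(1-\mu)h(x)+\mu h(x').$$

Letting $\mu\to0$ gives $h(x+sv)\le h(x)$. Replacing $(x,s)$ by $(x+sv,-s)$ gives equality. ■

We write $[\mathbf C_S]$ for the program that keeps $Ax=b$ and only the inequalities indexed by $S$. Its penalty function $F_S$ is invariant under translation by $\mathcal N_S$.

### 2.1 The Set of Minimizers

*Lemma 2: Let $x_t\in M_t$. The functions $f$, $r$ and $(g_i)_+$ are constant on $M_t$. With $\theta=\theta(M_t)$,*

$$M_t=(x_t+\mathcal N_\theta)\cap\mathcal D_\theta, \tag{4}$$

*and $x_t$ minimizes $F_\theta(\cdot,t)$.*

*Proof:* $F$ is constant on the segment between two minimizers, so each of its convex summands is affine there. Strict convexity of the square then forces $r$ and each $(g_i)_+$ to agree at the endpoints. Consequently $f$ agrees there too. Since $M_t$ is convex, Lemma 1 gives the inclusion $\subseteq$ in (4). Conversely, $F$ has the value $F(x_t,t)$ throughout the right side.

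For any $h$, the terms of $F-F_\theta$ are $O(s^2)$ at $x_t+sh$, because convex functions are locally Lipschitz. Thus $F_\theta$ has the same directional derivatives at $x_t$ as $F$, and these are non-negative. ■

Let $I=\{i\mid g_i=0\text{ on }X\}$. By averaging finitely many points of $X$ we obtain $\bar x\in X$ with $g_j(\bar x)<0$ for all $j\notin I$. Put $V=\bar x+\mathcal N_I^\perp$, and let $M_t'$ be the set of minimizers of $F_I(\cdot,t)$ on $V$.

*Lemma 3: The optimal set of $[\mathbf C_I]$ is $\bar x+\mathcal N_I$. For all small $t$,*

$$\emptyset\ne M_t'\subseteq M_t=(M_t'+\mathcal N_I)\cap\mathcal D_I,\qquad\theta(M_t)\subseteq I.$$

*Moreover $e_t:=\sup\{\|x-\bar x\|\mid x\in M'_t\}$ tends to zero with $t$.*

*Proof:* The omitted inequalities are strict at $\bar x$. So $\bar x$ is locally, and hence globally, optimal in $[\mathbf C_I]$. If $x$ is another optimal point, an initial part of the segment $[\bar x,x]$ lies in $X$. There $f$, $r$ and the $g_i$, $i\in I$, are constant, and Lemma 1 gives $x-\bar x\in\mathcal N_I$. The reverse inclusion is clear.

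Fix $\rho>0$, and let $\Sigma$ be the sphere of radius $\rho$ about $\bar x$ in $V$. The compact set $\Sigma\cap\{f\le f^*\}$ contains no feasible point of $[\mathbf C_I]$. The sum of the penalty terms of $F_I$ is therefore bounded away from zero on it. For small $t$ it follows that

$$F_I(x,t)>tf^*=F_I(\bar x,t)\qquad\text{for all }x\in\Sigma.$$

By convexity the same holds at all points of $V$ outside the sphere. Hence $M_t'\neq\emptyset$ and $e_t\le\rho$.

By invariance, the minimizers of $F_I$ on $\mathbb R^n$ form the set $M_t'+\mathcal N_I$. For small $t$ the points of $M_t'$ satisfy $g_j<0$ for $j\notin I$. Since $F\ge F_I$, with equality exactly on $\mathcal D_I$, the remaining claims follow. ■

### 2.2 Characterization of the Optimal Set

*Theorem 1: Let the data be faithfully convex and $X\ne\emptyset$. There is $t_1>0$ such that, for $0<t<t_1$, the set $M_t$ is non-empty and $\theta=\theta(M_t)$ has the following properties.*

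*(a) Every inequality indexed by $\theta$ is active on all of $X$.*

*(b) The optimal set of $[\mathbf C_\theta]$ is $\bar x+\mathcal N_\theta$. This remains true if its inequalities are replaced by equations.*

*(c) $X=(\bar x+\mathcal N_\theta)\cap\mathcal D_\theta$.*

*Proof:* There are finitely many index sets. We may therefore choose $t_1$ so that Lemma 3 applies on $(0,t_1)$ and every $\theta$ occurring there also occurs along a sequence $\tau_k\to0$. Part (a) is contained in Lemma 3.

Take $x^k\in M'_{\tau_k}$. Then $x^k\to\bar x$, and $x^k$ minimizes $F_\theta(\cdot,\tau_k)$ by Lemma 2. For every feasible point $x$ of $[\mathbf C_\theta]$,

$$f(x^k)\le F_\theta(x^k,\tau_k)/\tau_k\le f(x).$$

In the limit we see that $\bar x$ solves $[\mathbf C_\theta]$.

Now apply Lemma 3 to $[\mathbf C_\theta]$ itself. Let $I'\subseteq\theta$ index the inequalities that are active on its entire optimal set. For small $t$, minimizers of $F_\theta$ violate only inequalities in $I'$. But $x^k$ is such a minimizer and violates all those in $\theta$. Thus $I'=\theta$, and the first assertion of Lemma 3 shows that the optimal set of $[\mathbf C_\theta]$ is a translate of $\mathcal N_\theta$. It contains $\bar x$, and by (a) the $g_i$, $i\in\theta$, vanish on it. This proves (b). The programs $[\mathbf C]$ and $[\mathbf C_\theta]$ have the same value, so (c) follows. ■

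The next two examples show why faithful convexity is needed.

*Example 1:* Let $h$ be any convex function that is affine on some segment but not on its line. Subtract the linear function given by a subgradient at the midpoint. The resulting function $\tilde h$ is minimized on the segment but not on the whole line. For $\min\tilde h(x)$ we have $\theta=\emptyset$, and for $\min\{s\mid\tilde h(x)-s\le0\}$ we have $\theta=\{1\}$. In both problems $\mathcal D_\theta$ is the whole space while $X$ is not affine, so (c) fails.

*Example 2:* Minimize $\|x\|+x_1-x_2$ over $x\in\mathbb R^2$ subject to $x_1\ge0$ and $1\le x_2\le2$. Here $X=\{0\}\times[1,2]$ and $F$ is coercive. Since $f$ is non-increasing in $x_2$, a minimizer of $F$ has $x_2\ge1$. Then $\partial f/\partial x_1>0$ forces $x_1<0$, and in turn $\partial f/\partial x_2<0$ forces $x_2>2$. So (a) fails for every $t$ in this second-order cone problem.

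It remains to recover $\bar x+\mathcal N_\theta$ from the path at one value of $t$. The point $0$ may be a branch point on the circle of convergence of the Taylor series about $t$. The following lemma handles this.

*Lemma 4: Let $q\ge1$ and $l_0$ be integers, and let the vector series $\phi(\tau)=\sum_{l\ge l_0}c_l\tau^{l/q}$ converge absolutely at $\tau=2t>0$. If no negative power has a non-zero coefficient, then*

$$\sum_{k\ge0}\frac{(-t)^k}{k!}\phi^{(k)}(t) \tag{5}$$

*converges absolutely to $\lim_{\tau\to0}\phi(\tau)$. Otherwise (5) diverges.*

*Proof:* Termwise differentiation shows that the $k$th term of (5) is $\sum_lc_lt^{l/q}(-1)^k\binom{l/q}{k}$. For real $s$, induction on $K$ gives

$$\sum_{k=0}^K(-1)^k\binom sk=\prod_{j=1}^K\Big(1-\frac sj\Big). \tag{6}$$

For $s>0$ this tends to zero. If $0<s\le1$, all terms with $k\ge1$ are non-positive, so $\sum_k|\binom sk|=2$. By Pascal's rule, increasing $s$ by one at most doubles this sum. Hence $\sum_k|\binom sk|\le2^{s+1}$ for all $s\ge0$. The double series over $k\ge0$ and $l\ge0$ therefore converges absolutely. Summing first over $k$ leaves only the constant term of $\phi$.

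For $s<0$ the product (6) is asymptotic to $K^{-s}/\Gamma(1-s)$. There are finitely many negative exponents. If one is present, the most negative dominates and the partial sums are unbounded. ■

A *multiplier vector* is a pair $(y,u)$ with $u\ge0$ and $f(x)+y^Tr(x)+u^Tg(x)\ge f^*$ for all $x$. For $x_t\in M_t$ define

$$\lambda(t)=(y_t,u_t)=\frac1t\big(r(x_t),\,g(x_t)_+\big).$$

By Lemma 2 this does not depend on the choice of $x_t$.

*Lemma 5: If the data are differentiable, then for all $x$*

$$f(x)+y_t^Tr(x)+u_t^Tg(x)\ge f(x_t)+t\|\lambda(t)\|^2. \tag{7}$$

*Furthermore $\|\lambda(t)\|\le\|\lambda^*\|$ for every multiplier vector $\lambda^*$.*

*Proof:* The left side of (7) is convex in $x$, and its gradient at $x_t$ is $\nabla_xF(x_t,t)/t=0$. Its value there is the right side. Taking $x=\bar x$, and then evaluating the defining inequality of $\lambda^*$ at $x_t$, we get

$$f(x_t)+t\|\lambda(t)\|^2\le f^*\le f(x_t)+t\,\lambda^{*T}\lambda(t).$$

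The Cauchy–Schwarz inequality finishes the proof. ■

By (4), the orthogonal projection of $M_t$ on $\mathcal N_\theta^\perp$ is a single point. We call it $z(t)$. We can now state the main result.

*Theorem 2: Let $f$ and the $g_i$ be convex and real analytic on $\mathbb R^n$, and let $X\neq\emptyset$. There is $t_0>0$ such that on $(0,t_0)$ the set $M_t$ is non-empty, $\theta=\theta(M_t)$ is constant, and $z$ and $\lambda$ are analytic. For any $t\in(0,t_0)$ and $x_t\in M_t$, put $d_k=(-1)^kz^{(k)}(t)/k!$. Then:*

*(a) The series $\sum_{k\ge1}t^kd_k$ converges absolutely, and*

$$X=\Big(x_t+\sum_{k\ge1}t^kd_k+\mathcal N_\theta\Big)\cap\mathcal D_\theta.$$

*(b) The series $\sum_{k\ge0}(-t)^k\lambda^{(k)}(t)/k!$ converges if and only if $[\mathbf C]$ has a multiplier vector. In that case its sum is the multiplier vector of least norm.*

*Proof:* We use two standard facts about linear images of bounded semianalytic sets [4, 6]. Such an image in $\mathbb R$ is a finite union of points and intervals. If such an image in $\mathbb R^2$ is the graph of a function on $(0,\varepsilon)$, then near $0$ the function is a convergent power series in $\tau^{1/q}$ for some integer $q\ge1$.

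For each index set $S$, let $Z_S$ consist of the pairs $(\tau,x)$ satisfying

$$0<\tau<t_1,\quad\|x-\bar x\|<1,\quad\nabla_xF_S(x,\tau)=0,\quad g_i(x)>0\ (i\in S),\quad x\in\mathcal D_S.$$

This set is bounded and semianalytic. The last three conditions say exactly that $x\in M_\tau$ and $\theta(M_\tau)=S$. By Lemma 3, every small $\tau$ lies in the projection of exactly one $Z_S$. The first fact shows that $\theta(M_\tau)$ equals a fixed set $\theta$ on some interval $(0,\varepsilon)$.

The graph of each coordinate of $z$ on this interval is a linear image of $Z_\theta\cap\{\tau<\varepsilon\}$. The second fact, with a common denominator $q$, gives

$$z(\tau)=\sum_{l\ge0}c_l\tau^{l/q} \tag{8}$$

for small $\tau$. Since $e_\tau\to0$, the vector $c_0$ is the projection of $\bar x$ on $\mathcal N_\theta^\perp$. The components of $\tau\lambda(\tau)$ are those of $r(z(\tau))$, the values $g_i(z(\tau))$ for $i\in\theta$, and zeros. They too are convergent power series in $\tau^{1/q}$. So $\lambda$ has an expansion with finitely many negative powers. Choose $t_0\le\min\{t_1,\varepsilon\}$ so that both expansions are valid on $(0,t_0)$ and converge absolutely at $2t_0$.

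Lemma 4 gives $z(t)+\sum_{k\ge1}t^kd_k=c_0$, with absolute convergence. Both $x_t-z(t)$ and $\bar x-c_0$ lie in $\mathcal N_\theta$. Part (a) now follows from Theorem 1(c).

By Lemma 4, the series in (b) converges if and only if $\lambda(\tau)$ is bounded as $\tau\to0$, and its sum is then $\lambda_0=\lim_{\tau\to0}\lambda(\tau)$. If a multiplier vector exists, Lemma 5 gives boundedness. Conversely, suppose that $\lambda$ is bounded. Take minimizers in $M'_\tau$ and let $\tau\to0$ in (7). Their objective values tend to $f^*$, so $\lambda_0$ is a multiplier vector. By Lemma 5 it has least norm. ■

Differentiating $\nabla_xF_\theta(z(t),t)=0$ gives

$$\nabla_x^2F_\theta(x_t,t)\,d_1=\nabla f(x_t). \tag{9}$$

Further differentiation gives a linear system with the same matrix for each $d_k$. If all data have degree at most two, the null space of this matrix is $\mathcal N_\theta$, so these systems determine the $d_k$. Indeed, the matrix is a sum of positive semidefinite terms. A null vector $h$ therefore satisfies $Ah=0$, $\nabla^2f\,h=0$, and $\nabla^2g_i\,h=0$, $\nabla g_i(x_t)^Th=0$ for $i\in\theta$. Stationarity then gives $\nabla f(x_t)^Th=0$.

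For a linear program, (9) reads $(A^TA+\Theta)d_1=c$. The function $z$ is then affine, and $\lambda$ is constant, on the whole final interval where $\theta(M_t)$ is constant. On that interval Theorem 2 reduces to [18, Theorem 4].

*Example 3:* For $\min\{x\mid x^2\le0\}$, identity (6) gives

$$x_t+\sum_{k=1}^Kt^kd_k=-(t/2)^{1/3}\prod_{j=1}^K\Big(1-\frac1{3j}\Big).$$

This tends to the solution $0$, but no finite truncation is exact. Here $u_t$ is a multiple of $t^{-1/3}$, and the dual series diverges.

By Theorem 1, $\mathcal N_\theta=\{0\}$ implies that $X$ is a singleton. Conjecture 1 of [18] asserts the converse for linear programs. It is false.

*Example 4:* Minimize $x_3$ subject to $x_1+x_2=0$, $x_3+x_4=1$ and $x\ge0$. Then $X=\{(0,0,0,1)\}$ and $M_t=\{(0,0,-t,1+t)\}$. Thus $\theta=\{3\}$, and $(1,-1,0,0)\in\mathcal N_\theta$.

## 3 Polynomial Data

In this section $f$ and the $g_i$ are convex polynomials. Affine functions are assigned degree one. For a family of polynomials in $n$ variables, let $B$ be the product of its $n$ largest degrees, or of all its degrees if it has fewer than $n$ members. Thus $B\le\delta^n$ when all degrees are at most $\delta$. The letter $C$ denotes constants that may depend on the data.

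### 3.1 Behavior of the Minimizers Near the Optimal Set

We need an error bound. Quadratic systems are treated in [21] and a single convex polynomial in [22]. Our proof combines a reduction of dimension, as in the quadratic case, with the growth estimate for one polynomial. For general convex polynomial systems, [5] obtains the larger of the exponents $2/((2\delta-1)^n+1)$ and $1/(\beta\delta^n)$, where $\beta=\binom{n-1}{\lfloor(n-1)/2\rfloor}$. That would not give the sharp rate below.

*Lemma 6: Let $h_1,\dots,h_N$ be convex polynomials on $\mathbb R^n$ such that $0$ is the only solution of $h_i\le0$, $i=1,\dots,N$. Put $\varepsilon(x)=\max_ih_i(x)_+$. Then $\|x\|\le C\varepsilon(x)^{1/B}$ for $\|x\|\le1$.*

*Proof:* We use induction on $n$, the case $n=0$ being trivial. Discard the constant $h_i$. The system has no strictly feasible point. By the convex theorem of the alternative [19, Theorem 21.1], there are weights $\mu_i\ge0$ with sum one such that $h=\sum\mu_ih_i\ge0$ everywhere. Let $J=\{i\mid\mu_i>0\}$, so that $h_i(0)=0$ for $i\in J$. Let $\nu$ be the largest degree among these $h_i$.

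We claim that there is a proper subspace $U$, on which all $h_i$ with $i\in J$ are affine, such that

$$\operatorname{dist}(x,U)\le C\varepsilon(x)^{1/\nu}\qquad(\|x\|\le1). \tag{10}$$

If $\nu=1$, then $h$ is linear and non-negative, hence zero. This gives $|h_i(x)|\le C\varepsilon(x)$ for $i\in J$. Take for $U$ the kernel of one such $h_i$.

If $\nu>1$, then $h$ is not identically zero, since a positive combination of convex functions is affine only if each of them is. By Lemma 1, the zero set $U$ of $h$ is a proper subspace, and $h$ is invariant under it. The $h_i$, $i\in J$, are affine on $U$ because $h$ vanishes there. For a unit vector $v\perp U$, the polynomial $s\mapsto h(sv)$ has degree at most $\nu$ and is non-negative and non-decreasing for $s\ge0$. Equivalence of norms on polynomials of degree at most $\nu$ gives, for $0<s\le1$,

$$h(v)\le C_\nu s^{-\nu}\max_{0\le s'\le s}h(s'v)=C_\nu s^{-\nu}h(sv).$$

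The left side has a positive minimum over such $v$. Since $h\le\varepsilon$, we obtain (10).

Let $x'$ be the projection of $x$ on $U$. By (10) and Lipschitz continuity, $\varepsilon(x')\le C\varepsilon(x)^{1/\nu}$. Let $B'$ be the degree product of the family restricted to $U$. The dimension has dropped, no degree has increased, and a member of degree $\nu$ is now affine. Hence $\nu B'\le B$. By induction, $\|x'\|\le C\varepsilon(x)^{1/(\nu B')}$. Add (10) and use the boundedness of $\varepsilon$ on the unit ball. ■

*Theorem 3: Let the data be convex polynomials with $X\ne\emptyset$, and let $B$ be the degree product of $f,g_1,\dots,g_p$. For each $\rho>0$ there is $C$ such that, for all small $t$ and $\|x\|\le\rho$,*

$$\operatorname{dist}(x,X)\le Ct^{1/(2B-1)}\ \text{ if }x\in M_t,\qquad\operatorname{dist}(x,M_t)\le Ct^{1/(2B-1)}\ \text{ if }x\in X.$$

*Proof:* On $V$, the system $f-f^*\le0$, $\pm r\le0$, $g_i\le0$ $(i\in I)$ has the single solution $\bar x$. Its degree product is at most $B$. Let $x'\in M_t'$, and let $\Phi$ be the sum of the penalty terms of $F_I$ at $x'$. From $F_I(x',t)\le tf^*$ we obtain $f(x')\le f^*$ and $\Phi\le Ct\|x'-\bar x\|$. Lemma 6 now gives

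$$\|x'-\bar x\|^{2B}\le C\Phi\le Ct\|x'-\bar x\|.$$

Therefore

$$e_t\le Ct^{1/(2B-1)}. \tag{11}$$

Choose $\mu>0$ with $g_j(\bar x)\le-\mu$ for all $j\notin I$. Let $x\in M_t$ with $\|x\|\le\rho$, and write $x=x'+h$ with $x'\in M'_t$ and $h\in\mathcal N_I$. For $j\notin I$ we have $g_j(\bar x+h)\le Ce_t$. Hence, for $0\le s\le1$,

$$g_j(\bar x+(1-s)h)\le-s\mu+Ce_t.$$

With $s=Ce_t/\mu$, the point $\bar x+(1-s)h$ lies in $X$, at distance $O(e_t)$ from $x$.

Next let $x\in X$ with $\|x\|\le\rho$, so that $h=x-\bar x\in\mathcal N_I$. For any $x'\in M_t'$ and $j\notin I$ we have $g_j(x'+(1-s)h)\le-s\mu+Ce_t$. The same choice of $s$ gives, by Lemma 3, a point of $M_t$ at distance $O(e_t)$ from $x$. ■

*Example 5:* Given even degrees $\delta_1,\dots,\delta_n$, minimize $-x_n$ subject to

$$x_1^{\delta_1}\le0,\qquad x_i^{\delta_i}-x_{i-1}\le0\quad(i=2,\dots,n).$$

Then $X=\{0\}$, $B=\delta_1\cdots\delta_n$, and $F$ is coercive. Put $s=t^{1/(2B-1)}$. At the point defined by $x_n=s$ and $x_{i-1}=x_i^{\delta_i}$ we have $F=-ts+s^{2B}/2=-ts/2$. Every minimizer therefore satisfies

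$$(x_t)_n\ge\tfrac12t^{1/(2B-1)}. \tag{12}$$

So the exponent in Theorem 3 cannot be improved.

### 3.2 When the Violated Set Settles

*Theorem 4: Let the data, including $A$ and $b$, have integer coefficients of absolute value at most $2^L$, where $L\ge1$ and $m+p\le2^L$. Let $f$ and the $g_i$ be convex polynomials of degree at most $\delta$, where $\delta\ge2$, and let $X\ne\emptyset$. Then Theorem 1 holds with*

$$t_1\ge2^{-L\delta^{O(n)}},$$

*and $\theta(M_t)$ is constant on $(0,t_1)$. For even $\delta$ and $n+1\le2^L$, there is such a program for which Theorem 1(a) fails whenever $t>2^{-(L-1)(2\delta^n-1)}$.*

*Proof:* The set $T_S=\{t>0\mid M_t\ne\emptyset,\ \theta(M_t)=S\}$ is defined by the existence of $x\in\mathcal D_S$ with $\nabla_xF_S(x,t)=0$ and $g_i(x)>0$ for $i\in S$. The polynomials involved have degree at most $2\delta$ and coefficients of bit size $O(L+n\log\delta)$. Eliminating one block of $n$ quantifiers, with one free variable, multiplies the bit size by at most $\delta^{O(n)}$ [2, Theorem 14.16]. Thus $T_S$ is described by the signs of univariate integer polynomials of bit size $L\delta^{O(n)}$.

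By Cauchy's root bound, there is $t_1\ge2^{-L\delta^{O(n)}}$ such that each $T_S$ either contains or misses $(0,t_1)$. By Lemma 3 one of them contains it. This index set occurs for arbitrarily small $t$, so it has the properties in Theorem 1.

For the second claim, take all $\delta_i=\delta$ in Example 5 and add the inequality $2^Lx_n-1\le0$, which is slack on $X$. If a minimizer does not violate it, that point also minimizes the penalty function of Example 5. Then (12) gives $t\le2^{-(L-1)(2\delta^n-1)}$. ■

## 4 An Extrapolated Penalty Algorithm

We return to analytic data. As Example 3 shows, the series (3) may converge slowly. A suitable combination of minimizers converges faster and needs no derivatives of the path.

Let $\alpha$ be the least positive exponent with a non-zero coefficient in (8), and put $\alpha=\infty$ if there is none. For polynomial data, (11) gives $\alpha\ge1/(2B-1)$. For $0<a\le1$ and $K\ge1$, define weights by

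$$W(\zeta)=\sum_{j=0}^Kw_j\zeta^j=\frac{T_K(2e^{a/K}\zeta-1)}{T_K(2e^{a/K}-1)}, \tag{13}$$

where $T_K$ is the Chebyshev polynomial. The weights depend only on $a$ and $K$, and they sum to one.

*Theorem 5: Under the hypotheses of Theorem 2, let $0<t<t_0$ and $0<a\le\min\{\alpha,1\}$. For $j=0,\dots,K$ let $x^j$ be any minimizer of $F(\cdot,te^{-j/K})$, and put $\hat x=\sum_jw_jx^j$. Then*

$$\operatorname{dist}(\hat x,\ \bar x+\mathcal N_\theta)\le Ce^{-\sqrt{aK}},$$

*where $C$ is independent of $t$, $a$ and $K$.*

*Proof:* By (8), the distance is the norm of

$$\sum_jw_jz(te^{-j/K})-c_0=\sum_{l\ge1}c_lt^{l/q}\,W(e^{-l/(qK)}).$$

Only exponents $l/q\ge a$ occur. For these the numerator of (13) has its argument in $[-1,1]$, and so has modulus at most one. The denominator is at least

$$T_K(1+2a/K)\ge\tfrac12\big(1+2\sqrt{a/K}\big)^K\ge\tfrac12e^{\sqrt{aK}}.$$

We may therefore take $C=2\sum_{l\ge1}\|c_l\|t_0^{l/q}$. ■

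The following scheme needs neither $t_0$ nor $\alpha$. Early stages at which a minimizer does not exist are omitted.

```
for K = 4, 8, 16, ...
    t ← 1/K,  a ← 1/(ln K)²
    compute a minimizer x^j of F(·, t·exp(−j/K)) for j = 0, ..., K
    report θ(M_t) and the sum of w_j x^j, with w from (13)
end for
```

For all large $K$ the reported index set is the final one, and the error in Theorem 5 is at most $C\exp(-\sqrt K/\ln K)$. For a fixed program, error $\varepsilon$ is thus reached with

$$O\big(\log^2(1/\varepsilon)\,(\log\log(1/\varepsilon))^2\big)$$

minimizations. The reciprocals of all parameter values used obey the same bound. Without extrapolation, Example 5 requires $t\le(2\varepsilon)^{2B-1}$.

Two limitations should be noted. The point $\hat x$ approximates the affine space $\bar x+\mathcal N_\theta$ and need not lie in $\mathcal D_\theta$. Also, the count refers to exact minimizers. The roots $\zeta_i$ of $W$ lie in $(0,1)$ and decrease as $a$ grows, so $\sum|w_j|=\prod(1+\zeta_i)/(1-\zeta_i)\le T_K(3)\le6^K$. Errors in the $x^j$ may be amplified by a factor of this size.

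## 5 Finite Extrapolation for Quadratic Programs

Let $f(x)=c^Tx+\frac12x^TQx$ with $Q$ symmetric positive semidefinite, and let $g_i(x)=-x_i$ for $i=1,\dots,n$. Multipliers exist, so $F(\cdot,t)$ is bounded below. A quadratic function bounded below on a polyhedron attains its infimum [9]. Applying this on each orthant shows that $M_t\ne\emptyset$ for all $t>0$. Stationarity reads

$$Qx_t+c+A^Ty_t-u_t=0. \tag{14}$$

Put $H=\begin{pmatrix}Q&A^T\\A&0\end{pmatrix}$. Let $\Delta\ge1$ bound the absolute values of its subdeterminants, and let $\eta\ge1$ bound the $l_1$ norms of its columns.

*Theorem 6: For this program, with $X\ne\emptyset$, let $t$ be sufficiently small, $x_t\in M_t$ and $\theta=\theta(M_t)$. The problem*

$$\min\{d^TQd\mid Ad=-y_t,\ \Theta d=u_t\} \tag{15}$$

*has a solution, and every solution $d$ satisfies*

$$X=(x_t+td+\mathcal N_\theta)\cap\mathcal D_\theta.$$

*If $Q,A,b,c$ are integral, it suffices that $t\,(n+m)\,\eta\,\Delta^2\,\|(b,c)\|_1<1$.*

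*Proof:* Let $E=\{x\mid Ax=b,\ \Theta x=0\}$. A vector $d$ is feasible in (15) exactly when $x_t+td\in E$. In that case (14) gives

$$f(x_t+td)=f(x_t)+t\|\lambda(t)\|^2+\tfrac12t^2d^TQd.$$

So the solutions of (15) correspond to the minimizers of $f$ on $E$. For small $t$ the result follows from Theorem 1.

Now assume integral data and the stated inequality. Consider the system

$$Qx+A^Ty-u=-c,\quad Ax=b,\quad x,u\ge0,\quad\Theta x=0,\quad\Theta u=u. \tag{16}$$

It says that $(-c,b)$ lies in a cone generated by certain signed columns of $H$ and signed unit vectors.

First replace $\theta$ by the zero set of an optimal solution. Then (16) is solvable. Carathéodory's theorem and Cramer's rule give a solution with entries bounded by $\Delta\|(b,c)\|_1$. Its part $(y,u)$ is a multiplier vector, so Lemma 5 yields

$$\|\lambda(t)\|_1\le(n+m)\Delta\|(b,c)\|_1. \tag{17}$$

Suppose that (16) has no solution for $\theta=\theta(M_t)$. By Farkas' lemma, some $\pi$ has non-negative products with all generators and $\pi^T(-c,b)<0$. Intersect the dual cone with an orthant containing $\pi$ and pass to a suitable extreme ray. By Cramer's rule we may then take $\pi$ integral with $\|\pi\|_\infty\le\Delta$, so that $\pi^T(-c,b)\le-1$.

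Since $x_t=(x_t)_+-tu_t$, the triple $((x_t)_+,y_t,u_t)$ solves (16) with the right side changed to $(-c,b)+t(Qu_t,\ Au_t+y_t)$. This vector has a non-negative product with $\pi$. Hence

$$1\le t\Delta\|(Qu_t,\ Au_t+y_t)\|_1\le t\Delta\eta\|\lambda(t)\|_1,$$

which contradicts (17) and the hypothesis on $t$.

Thus (16) has a solution $(x_0,y_0,u_0)$. The point $x_0$ lies in $X$ and minimizes $f$ on $E$. By Lemma 1 the set of all such minimizers is $x_0+\mathcal N_\theta$. Finally, let $x\in X$ and $h=x-x_0$. Then $Qh=0$, $c^Th=0$, $Ah=0$ and $\Theta h\ge0$. Multiplying (14) by $h$ gives $u_t^Th=0$. As $u_t$ is positive on $\theta$ and zero elsewhere, $\Theta h=0$. Therefore $X=(x_0+\mathcal N_\theta)\cap\mathcal D_\theta$. ■

Problem (15) amounts to one linear system, and $Q$ may be singular. For $Q=0$ its constraints and (14) imply $(A^TA+\Theta)d=c$, which is the system used in [18].

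## 6 Conclusions

The description of the optimal set in [18] depends on neither linearity nor duality. In a solvable program with faithfully convex data, the inequalities violated for small $t$ determine an affine space whose intersection with the remaining constraints is $X$. With analytic data, that space is obtained exactly from the path at a single parameter value. Three matters are left open:

- An explicit bound on $t_0$ in Theorem 2 for polynomial data. Theorem 4 bounds only the threshold for the violated set.
- A finite test that recognizes $t<t_0$ when the constraints are nonlinear.
- A numerically stable form of the algorithm of section 4, which we have not tested computationally.

## References

[1] Bank B, Guddat J, Klatte D, Kummer B, Tammer K (1982) *Non-linear parametric optimization*. Akademie-Verlag, Berlin

[2] Basu S, Pollack R, Roy M-F (2006) *Algorithms in real algebraic geometry*, 2nd edn. Springer, Berlin

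[3] Ben-Israel A, Ben-Tal A, Zlobec S (1981) *Optimality in nonlinear programming: A feasible directions approach*. Wiley, New York

[4] Bierstone E, Milman PD (1988) Semianalytic and subanalytic sets. *Publ Math IHÉS* 67:5–42

[5] Borwein JM, Li G, Yao L (2014) Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets. *SIAM J Optim* 24:498–527

[6] van den Dries L, Miller C (1996) Geometric categories and o-minimal structures. *Duke Math J* 84:497–540

[7] Facchinei F, Fischer A, Kanzow C (1998) On the accurate identification of active constraints. *SIAM J Optim* 9:14–32

[8] Fiacco AV, McCormick GP (1968) *Nonlinear programming: Sequential unconstrained minimization techniques*. Wiley, New York

[9] Frank M, Wolfe P (1956) An algorithm for quadratic programming. *Naval Res Logist Quart* 3:95–110

[10] Friedlander MP, Kubal S, Plan Y, Scott MS (2025) Average-case thresholds for exact regularization of linear programs. arXiv:2510.13083

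[11] Friedlander MP, Tseng P (2007) Exact regularization of convex programs. *SIAM J Optim* 18:1326–1350

[12] Golub GH, Varga RS (1961) Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numer Math* 3:147–168

[13] González-Sanz A, Nutz M (2024) Quantitative convergence of quadratically regularized linear programs. arXiv:2408.04088

[14] Jeyakumar V, Lee GM, Dinh N (2004) Lagrange multiplier conditions characterizing the optimal solution sets of cone-constrained convex programs. *J Optim Theory Appl* 123:83–103

[15] Mangasarian OL (1988) A simple characterization of solution sets of convex programs. *Oper Res Lett* 7:21–26

[16] Mangasarian OL, Meyer RR (1979) Nonlinear perturbation of linear programs. *SIAM J Control Optim* 17:745–752

[17] Morgan AP, Sommese AJ, Wampler CW (1992) A power series method for computing singular solutions to nonlinear analytic systems. *Numer Math* 63:391–409

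[18] Pınar MÇ (1996) Linear programming via a quadratic penalty function. *Math Methods Oper Res* 44:345–370

[19] Rockafellar RT (1970) *Convex analysis*. Princeton University Press, Princeton

[20] Rockafellar RT (1971) Ordinary convex programs without a duality gap. *J Optim Theory Appl* 7:143–148

[21] Wang T, Pang J-S (1994) Global error bounds for convex quadratic inequality systems. *Optimization* 31:1–12

[22] Yang WH (2009) Error bounds for convex polynomials. *SIAM J Optim* 19:1633–1647
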